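# A sharp threshold for the penalty method in learning ordinary differential equations from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahouel et al. learn an ordinary differential equation (ODE) $\dot x=f(x)$, with $f$ in a reproducing kernel Hilbert space (RKHS), by penalizing violations of the Euler scheme with an increasing weight $\gamma$. The objective is not convex. We ask how large $\gamma$ can be before it has stationary points far from the truth. For $L$-Lipschitz fields, Euler step $h$ and dense sampling, the threshold is $\gamma=(hL)^{-2}$. Below it, every stationary point is consistent and the Gauss–Newton iteration reaches the statistical error from any initialization, with constants independent of the time horizon. Above it, inconsistent local minima occur, even for the Gaussian kernel. We also prove that alternating minimization with a slowly increasing penalty is consistent from any initialization, and that on long horizons a finite penalty can be far more accurate than the exact constraint.

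## 1. Introduction

### 1.1. Description of the problem and related works

A common way of fitting an ODE to noisy time series is to treat both the trajectories and the vector field as unknowns, and to enforce the equation through a penalty. Lahouel et al. [1] do this for a field in an RKHS. Their algorithm alternates between the two unknowns and increases the penalty geometrically.

Their theorem concerns a different object, the global minimizer of the exactly constrained problem. It bounds the squared error after $m$ observations by $O(m^{-1/2}+h^2)$, with constants that grow exponentially with the time horizon. The algorithm is only expected to reach a local minimum, and is therefore initialized by gradient matching. Here we determine the penalties for which local minima can be inaccurate, and we use the answer to analyze the algorithm.

That a weak penalty eases the optimization has been observed in generalized profiling [2], variational annealing [3] and PDE-constrained inversion [4]. The related theory mostly concerns global minimizers. Qi and Zhao [5] prove efficiency of generalized profiling in parametric models, and Hsu et al. [6] prove existence and representer theorems for a kernel version. Zhu and Mirzaei [7] give rates for least squares over classes of ODE solutions. Schötz [8] studies smoothing-based estimators and points out that the rate in [1] is not optimal. For elliptic inverse problems, Wang [9] analyzes minimizers of a PDE-penalized objective and obtains polynomial-time estimators by smoothing first.

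The closest results on the optimization itself come from data assimilation. Cox [10] proves uniqueness of the minimizer for known parabolic dynamics, when the observation times or the prior covariance are small. Abedini and Dubinkina [11] bound the error of the Gauss–Newton iteration for a penalized objective. They allow partial observations, which we do not. Their hypotheses tie the penalty to the initial error, their noise is bounded, and their dynamics are known up to an additive parameter. Gonzalez et al. [12] prove global convergence of Gauss–Newton for simulating a known system, without data.

To our knowledge, the threshold below has not been identified before, even for a known field. We borrow from Loh and Wainwright [13] the idea of controlling all stationary points by testing the first-order condition in the direction of the truth.

### 1.2. Main contributions

1. For $\gamma h^2L^2<1$ and dense enough sampling, we bound the error of every stationary point and of every Gauss–Newton iterate. No stability of the dynamics is assumed (Theorem 1).
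2. We prove that the alternating penalty method is consistent from any initialization, provided that the penalty starts well below the threshold and grows slowly (Theorem 2).
3. We show that the constant $1$ is sharp in every dimension $d\ge2$ (Theorem 3).
4. We give a planar system for which a finite penalty recovers the trajectory, while every exact Euler trajectory is far from it (Proposition 2).

Section 2 describes the model and the algorithms. Section 3 states the guarantees, Section 4 presents the two examples, and Section 5 discusses the scope. The proofs are in Appendices A to C.

## 2. Model and algorithm

### 2.1. Notations

Let $H$ be an RKHS of fields $\mathbb R^d\to\mathbb R^d$ with matrix-valued kernel $K$. Thus $b^Tf(u)=\langle f,K(\cdot,u)b\rangle_H$ for $f\in H$ and $u,b\in\mathbb R^d$. We observe $n$ solutions of $\dot x=f^*(x)$ on $[0,T]$:
$$y_{ij}=x_i^*(j\Delta)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=0,\dots,m,\quad \Delta=T/m,\quad m\ge2.$$
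The Euler step is $h=\Delta/q$ for an integer $q\ge1$, and $k=mq$.

Candidate trajectories are arrays $z=(z_{il})$ of vectors in $\mathbb R^d$, with $0\le l\le k$. We write $x^*$ for the array $(x_i^*(lh))$ and $f(z)$ for $(f(z_{il}))$, and we set
$$(Dz)_{il}=\frac{z_{i,l+1}-z_{il}}h,\qquad \|z\|^2=\frac1{nk}\sum_{i}\sum_{l=0}^{k-1}|z_{il}|^2,\qquad \|z\|_m^2=\frac1{nm}\sum_i\sum_{j=0}^m|z_{i,jq}|^2 .$$
The corresponding products are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_m$. The second involves only the observation times, so it also applies to $y$ and $\epsilon$. Except in Appendix C.1, $C$ denotes a universal constant.

### 2.2. Penalty method

Put $\tau=h\sqrt\gamma$, which has the dimension of a time. Given $f_0\in H$ and $\lambda>0$, the objective of [1] becomes
$$J_\tau(z,f)=\|y-z\|_m^2+\tau^2\|Dz-f(z)\|^2+\lambda\|f-f_0\|_H^2 .$$
We let $f$ range over a closed convex set $\mathcal F\subset H$, such as the ball used in the analysis of [1]. A pair $(z,f)$ with $f\in\mathcal F$ is *stationary* if $\nabla_zJ_\tau=0$ and $\langle\nabla_fJ_\tau,f'-f\rangle_H\ge0$ for all $f'\in\mathcal F$. Local minimizers are stationary.

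**Algorithm 1.** Choose any $z^{(0)}$ and $f^{(0)}\in\mathcal F$. For $s=0,1,\dots$, put $\tau_s^2=(1+\rho)^s\tau_0^2$, with $\rho>0$, and perform two steps.

1. Let $z^{(s+1)}$ be any critical point of $J_{\tau_s}(\cdot,f^{(s)})$ whose value is at most that of $z^{(s)}$.
2. Let $f^{(s+1)}$ minimize $J_{\tau_s}(z^{(s+1)},\cdot)$ over $\mathcal F$.

This is the scheme of [1], restricted to $\mathcal F$. Their pseudocode asks for a minimizer in step 1, and their implementation takes one linearized step. Our requirement is weaker than the first and does not cover the second.

### 2.3. Gauss–Newton iteration at a fixed penalty

Linearizing $(z,f)\mapsto f(z)$ at a pair $(w,\phi)$ gives the strictly convex quadratic function
$$Q_{w,\phi}(z,f)=\|y-z\|_m^2+\tau^2\|Dz-f(w)-\nabla\phi(w)(z-w)\|^2+\lambda\|f-f_0\|_H^2 .$$

**Algorithm 2.** Choose any $z^{(0)}$ and $f^{(0)}\in\mathcal F$. Let $(z^{(s+1)},f^{(s+1)})$ minimize $Q_{z^{(s)},f^{(s)}}$ over all $z$ and all $f\in\mathcal F$.

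When $\mathcal F$ is a ball centered at $f_0$, the representer theorem reduces each step to finite-dimensional least squares with one quadratic constraint.

## 3. Consistency of the stationary points: A finite sample result

The assumptions are the following.

- $\mathbf A_1$: $\mathcal F$ is closed and convex, it contains $f^*$, and $\|f-f_0\|_H\le R$ on $\mathcal F$.
- $\mathbf A_2$: Every $f\in\mathcal F$ is $\mathcal C^1$ and $L$-Lipschitz.
- $\mathbf A_3$: The vector of all noise variables is centered, with covariance at most $\sigma^2I$.
- $\mathbf A_4$: $K_{aa}(u,u)-2K_{aa}(u,u')+K_{aa}(u',u')\le N_K^2|u-u'|^2$ for all $u,u'$ and $1\le a\le d$.

Assumption $\mathbf A_4$ is the kernel condition of [1]. It makes each $f\in H$ Lipschitz with constant $\sqrt dN_K\|f\|_H$. Let $v>0$ bound $|f(x_i^*(t))|$ for all $f\in\mathcal F$, $i$ and $t$.

If $f(z)$ were replaced by $f(x^*)$ in $J_\tau$, the problem would be a linear ridge regression. We measure errors against that problem. For an array $e$ and $g\in H$, define
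$$\|(e,g)\|_\tau^2=\|e\|_m^2+\tau^2\|De-g(x^*)\|^2+\lambda\|g\|_H^2,$$
$$Z_\tau=\sup_{\|(e,g)\|_\tau\le1}\langle\epsilon,e\rangle_m,\qquad \delta_\tau=Z_\tau+\sqrt\lambda R+v\Delta .$$
The three terms of $\delta_\tau$ account for noise, regularization and discretization. Note that $\delta_\tau$ is nonincreasing in $\tau$.

**Theorem 1.** *Assume $\mathbf A_1$, $\mathbf A_2$, $\tau\ge4\Delta$ and*
$$\kappa:=L(\tau+7\Delta)<1 .$$
*The following hold for every realization of the noise.*

*(a) Every stationary point $(z,f)$ of $J_\tau$ satisfies $\|z-x^*\|\le7\delta_\tau/(1-\kappa)$.*

*(b) The iterates of Algorithm 2 satisfy*
$$\|z^{(s)}-x^*\|\le\kappa^s\|z^{(0)}-x^*\|+\frac{7\delta_\tau}{1-\kappa}.$$

*(c) If $\kappa\le1/2$, every stationary point also satisfies*
$$\|f(x^*)-f^*(x^*)\|\le C\Big(\sqrt{Lv\delta_\tau}+\frac{\delta_\tau}\tau+\frac{\delta_\tau}T\Big).$$

The next result shows that $\delta_\tau$ can be made small without increasing $\tau$.

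**Proposition 1.** *Under $\mathbf A_1$–$\mathbf A_4$,*
$$\mathbb EZ_\tau^2\le\frac{3\sigma^2d}m\Big[1+\frac{4T}\tau+3\Big(\frac{N_K^2v^2T^4}{\lambda n}\Big)^{1/5}\Big].$$

Hence, for any fixed $\tau<1/L$, all stationary points are consistent as $m\to\infty$, provided that $\lambda\to0$ and $\lambda m^5\to\infty$. Substituting Proposition 1 into Theorem 1(a) gives an explicit rate.

**Corollary 1.** *Assume $\mathbf A_1$–$\mathbf A_4$, with $\sigma,R,N_K>0$ and $L\Delta\le1/28$. Take $\tau=1/(4L)$, and let $\lambda R^2$ equal the first term in the bracket below. Any measurable choice of stationary point satisfies*
$$\mathbb E\|z-x^*\|^2\le C\Big[(\sigma^2d\Delta)^{5/6}\Big(\frac{N_K^2R^2v^2}{nT}\Big)^{1/6}+\sigma^2d\Delta\Big(L+\frac1T\Big)+v^2\Delta^2\Big].$$

For fixed $T$ this is $O(m^{-5/6})$, whereas [1] gives $O(m^{-1/2})$ for a global minimizer. For fixed $\Delta$ and $v$, the bound decreases with $T$, even for a chaotic system. It also controls the time-averaged $L^2$ error, because the step function through $z$ has root mean square error at most $\|z-x^*\|+vh$.

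The idea of the proof is simplest without noise, regularization or discretization. Let $e=z-x^*$ and $r=\dot z-f(z)$. Testing stationarity in the direction of $(x^*,f^*)$ gives
$$\|e\|^2+\tau^2\|r\|^2\le\tau^2\big\langle r,\ f^*(x^*)-f^*(z)+\nabla f(z)e\big\rangle\le\tau L\big(\|e\|^2+\tau^2\|r\|^2\big).$$
The difference $f-f^*$ has cancelled, since the residual is linear in the field. If $\tau L<1$, then $e=0$. The full proof must also show that the noise is controlled by the linear problem alone.

We now let the penalty grow.

**Theorem 2.** *Assume $\mathbf A_1$, $\mathbf A_2$, $\tau_0\ge4\Delta$ and $L(2\tau_0+7\Delta)\le1/2$. Put $\delta=\delta_{\tau_0}$, $J_0=J_{\tau_0}(z^{(0)},f^{(0)})$ and $\Lambda=1+T\exp(LT)/\tau_0$. There is a universal $c>0$ such that, if*
$$\rho\,\log\Big(3+\frac{J_0}{\delta^2}\Big)\le\frac{c\,\delta^2}{\delta^2+\tau_0^2v^2},\tag{1}$$
*then the iterates of Algorithm 1 satisfy, for every $s\ge1/\rho$,*
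$$\|z^{(s)}-x^*\|+\tau_s\|Dz^{(s)}-f^{(s)}(z^{(s)})\|\le C\min\{(1+\rho)^s,\Lambda^2\}\,\delta .$$

After $\lceil1/\rho\rceil$ steps, the error is therefore at most $C\delta$. As $s\to\infty$, the Euler residual tends to zero geometrically and the error stays below $C\Lambda^2\delta$. Condition (1) holds whenever it holds with $\sqrt\lambda R$ in place of $\delta$. With $\lambda$ as in Corollary 1, it is enough to take $1/\rho$ of order $m^{5/6}\log m$, the other quantities being fixed.

## 4. Examples

### 4.1. A shear flow

The first example shows that the condition $\tau L<1$ cannot be relaxed. Let $K(u,u')=K_1(u-u')I$, where $K_1$ is continuous and integrable with a positive Fourier transform. The Gaussian and Matérn kernels are of this form.

**Theorem 3.** *Let $d\ge2$, and suppose that*
$$L^2>\frac1{\tau^2}+\frac{4\pi^2}{T^2}.$$
*There exist a smooth $f^*\in H$ with Lipschitz constant less than $L$, finitely many initial conditions, and $c>0$ with the following property. Fix any $\mathcal F$ satisfying $\mathbf A_1$ and $\mathbf A_2$. Assume $\mathbf A_3$ and $\lambda R^2\le c$, where $\lambda$ and $q$ may depend on $m$. Then, with probability tending to one as $m\to\infty$, $J_\tau$ has a local minimizer with $\|z-x^*\|\ge c$.*

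The hypothesis holds for every $\tau>1/L$ once $T$ is large enough. For the Gaussian kernel, one may take $f_0=0$ and let $\mathcal F$ consist of all $L$-Lipschitz fields of norm at most $R$, for any $R\ge\|f^*\|_H$. Thus $\tau L=1$, that is $\gamma=(hL)^{-2}$, is the exact threshold for consistency of all local minimizers on all horizons.

In the construction, one estimated trajectory is trapped in a band parallel to the true one. Inside the band, the shear is oriented so that moving towards the data increases the residual.

### 4.2. A semistable limit cycle

The second example shows that an exponential factor such as $\Lambda$ is unavoidable as $\tau\to\infty$. It rests on a failure of shadowing, a phenomenon well known for nonhyperbolic systems [14].

**Proposition 2.** *Assume $\mathbf A_3$, and let $n=1$, $d=2$ and $h=\Delta\le1/84$. There are a $3$-Lipschitz $\mathcal C^1$ field $f^*$ and a periodic solution $x^*$ such that, for $\mathcal F=\{f^*\}$ and every $T\ge C\log(1/h)$:*

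*(a) any measurable choice of stationary point of $J_{1/12}$ satisfies $\mathbb E\|z-x^*\|^2\le C(\sigma^2h+h^2)$;*

*(b) every $z$ with $Dz=f^*(z)$ satisfies $\|z-x^*\|\ge1/2$.*

For $T$ of order $\log(1/h)$, the ratio of the two errors is exponential in $T$. This applies to every method that returns an exact Euler trajectory, including the constrained global minimizer.

## 5. Discussion

A penalty of order $(hL)^{-2}$ is small enough to exclude inaccurate stationary points. It is also large enough to estimate the trajectories and the field along them. Increasing it slowly is safe on a fixed horizon, but sending it to infinity can destroy the estimate on a long one.

We have assumed that the whole state is observed, at regular intervals short compared with $1/L$. Sparse or partial observations are not covered. Theorem 3 establishes sharpness over admissible sets $\mathcal F$, and a particular set may tolerate a larger penalty. We have not proved minimax lower bounds, and we do not claim that condition (1) is necessary.

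## Appendix A. Consistency of the stationary points and of the iterates

Given $z$ and $f\in\mathcal F$, we write $e=z-x^*$ and $g=f-f^*$. Let $v^*\le v$ be the largest speed of the true trajectories, and let $\zeta=Dx^*-f^*(x^*)$. The map $t\mapsto f^*(x_i^*(t))$ is $Lv$-Lipschitz, so
$$\|\zeta\|\le Lvh/2,\qquad\|g(x^*)\|\le2v,\qquad De-g(x^*)=Dz-f(x^*)-\zeta.\tag{A.1}$$

### A.1. Two inequalities on the grid

**Lemma 1.** *Every array $e$ satisfies*
$$\|e\|\le\|e\|_m+\Delta\|De\|.\tag{A.2}$$
*Moreover, if $\ell=jh$ for an integer $1\le j\le k/2$, then*
$$\|g(x^*)\|\le3\|e\|/\ell+2\|De-g(x^*)\|+2Lv^*\ell.\tag{A.3}$$

*Proof.* Let $\bar e$ hold each observed value of $e$ until the next observation time. Then $\|\bar e\|\le\|e\|_m$. The Cauchy–Schwarz inequality between consecutive observation times gives $\|e-\bar e\|\le\Delta\|De\|$. This proves (A.2).

Put $G=g(x^*)$. Let $\bar G_l$ be its average over $l,\dots,l+j-1$ if $l<k-j$, and over $l-j,\dots,l-1$ otherwise. Since $g$ is $2L$-Lipschitz, $|G_l-\bar G_l|\le2Lv^*\ell$. The average of $De$ over such a window is a difference of two values of $e$, divided by $\ell$. On each of the two ranges of $l$, the norm of $\bar G$ is therefore at most $2\|e\|/\ell+\|De-G\|$. Combining the ranges costs a factor $\sqrt2$, which proves (A.3). ∎

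### A.2. Assuming a fixed penalty

**Lemma 2.** *Assume the hypotheses of Theorem 1. Take pairs $(w,\phi)$ and $(z,f)$ with $\phi,f\in\mathcal F$, and put $a=\|w-x^*\|$. Suppose that the derivative of $Q_{w,\phi}$ at $(z,f)$ in the direction $(e,g)$ is at most $2\omega$, where $\omega\ge0$. Then*
$$\|e\|\le\kappa a+7(\delta_\tau+\sqrt\omega),\qquad\|(e,g)\|_\tau\le16(a+\delta_\tau+\sqrt\omega).$$

*Proof.* Put $\theta=\tau L\le1$, $\mu=\Delta/\tau\le1/4$ and $g^*=f^*-f_0$. The residual
$$r=Dz-f(w)-\nabla\phi(w)(z-w)$$
is affine in $(z,f)$. Its value at $(x^*,f^*)$ is
$$\xi=\zeta+f^*(x^*)-f^*(w)-\nabla\phi(w)(x^*-w),$$
and $\tau\|\xi\|/2\le\theta a+v\Delta/4$. The derivative of $r$ in the direction $(e,g)$ is $r-\xi$, so the hypothesis reads
$$\langle e-\epsilon,e\rangle_m+\tau^2\langle r,r-\xi\rangle+\lambda\langle g+g^*,g\rangle_H\le\omega .$$
Define
$$M^2=\|e\|_m^2+\tau^2\|r-\xi/2\|^2+\lambda\|g+g^*/2\|_H^2,\qquad B=\theta a+v\Delta+\sqrt\lambda R+\sqrt\omega .$$
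Completing the squares gives
$$M^2\le B^2+Z_\tau\|(e,g)\|_\tau.\tag{A.4}$$

Next, let $U=\tau\|De-g(x^*)\|$. By (A.1),
$$De-g(x^*)=r+f(w)-f(x^*)+\nabla\phi(w)(z-w)-\zeta .$$
We have $\tau\|r\|\le M+\theta a+v\Delta/4$ and $\|z-w\|\le\|e\|+a$. Together with (A.2), this gives
$$U\le M+3\theta a+\|e\|+\tfrac34v\Delta,\qquad\|e\|\le M+\mu U+2v\Delta.\tag{A.5}$$
Substituting the second inequality into the first yields $U\le3M+4(\theta a+v\Delta)$. Consequently,
$$\|(e,g)\|_\tau\le M+\sqrt\lambda R/2+U\le4(M+B).$$

Now (A.4) gives $M^2-B^2\le4Z_\tau(M+B)$, that is $M\le B+4Z_\tau$. Hence $\|(e,g)\|_\tau\le8B+16Z_\tau$, which implies the second claim. We also have $U\le7B+12Z_\tau$, so (A.5) gives
$$\|e\|\le(1+7\mu)B+7Z_\tau+2v\Delta .$$
Since $(1+7\mu)\theta=\kappa$ and $1+7\mu\le3$, the first claim follows. ∎

*Proof of Theorem 1.* A minimizer of $Q_{w,\phi}$ satisfies the hypothesis of Lemma 2 with $\omega=0$, because $\mathcal F$ is convex and contains $f^*$. Iterating the first bound proves (b).

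At $(z,f)$, the functions $J_\tau$ and $Q_{z,f}$ have the same partial gradients. At a stationary point, Lemma 2 thus applies with $\omega=0$ and $a=\|e\|$. This proves (a).

If $\kappa\le1/2$, we obtain $\|e\|\le14\delta_\tau$ and $\tau\|De-g(x^*)\|\le C\delta_\tau$. Put $\ell_0=\min\{\sqrt{\delta_\tau/(Lv)},T/2\}$. Then $\ell_0\ge\Delta$, since $\delta_\tau\ge v\Delta$ and $L\Delta\le1$. Applying (A.3) with a multiple of $h$ in $[\ell_0/2,\ell_0]$ proves (c). ∎

### A.3. Including the increase of the penalty

We now work under the hypotheses of Theorem 2. We take $c\le1$, so that $\rho\le1$. For $\tau\ge\tau_0$ and $f\in\mathcal F$, define
$$N^2=\|e\|_m^2+\tau^2\|Dz-f(z)\|^2+\lambda\|f-f_0\|_H^2,\qquad E_\tau(z,f)=J_\tau(z,f)-\|\epsilon\|_m^2+41\delta^2 .$$

**Lemma 3.** *We have $\|e\|\le2N+3\delta$ and $\frac12N^2+\delta^2\le E_\tau\le\frac32N^2+81\delta^2$.*

*Proof.* Let $U=\tau_0\|De-g(x^*)\|$. By (A.1) and (A.2),
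$$U\le N+\|e\|+v\Delta/2,\qquad \|e\|\le N+U/4+2v\Delta .$$
Hence $U\le3N+4v\Delta$. This gives the bound on $\|e\|$, and also $\|(e,g)\|_{\tau_0}\le4(N+\delta)$. Therefore
$$2|\langle\epsilon,e\rangle_m|\le8\delta(N+\delta)\le N^2/2+40\delta^2 .$$
It remains to note that $E_\tau=N^2-2\langle\epsilon,e\rangle_m+41\delta^2$. ∎

*Proof of Theorem 2.* Define
$$\Psi_s=E_{\tau_s}(z^{(s)},f^{(s)})+\rho\lambda\|f^{(s)}-f_0\|_H^2 .$$
Let $\Psi_s'$ be the same expression with $z^{(s+1)}$ in place of $z^{(s)}$. Step 1 of the algorithm ensures that $\Psi_s'\le\Psi_s$. Let $\Gamma_s\ge0$ be the decrease of $J_{\tau_s}$ in step 2. Until the last line of the proof, the symbols $e$, $g$, $N$ and $r=Dz-f(z)$ refer to $(z,f)=(z^{(s+1)},f^{(s)})$ and $\tau=\tau_s$.

Since $\tau_{s+1}^2=(1+\rho)\tau_s^2$, direct substitution and Lemma 3 give
$$\Psi_{s+1}=\Psi_s'+\rho\tau_s^2\|r\|^2-(1+\rho)\Gamma_s,\qquad\tau_s^2\|r\|^2\le2\Psi_s'.\tag{A.6}$$

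*The steps $s<s_*:=\lceil1/\rho\rceil$.* Here $\tau_s\le2\tau_0$, so Lemma 2 applies with $(w,\phi)=(z,f)$ and $\kappa\le1/2$. The gradient in $z$ vanishes, so we may take
$$\omega=\max\{0,\tfrac12\langle\nabla_fJ_{\tau_s},g\rangle_H\}.$$
We obtain $\|e\|+\|(e,g)\|_{\tau_s}\le C(\delta+\sqrt\omega)$. By (A.1), $\tau_s\|r\|\le\|(e,g)\|_{\tau_s}+\|e\|+v\Delta$. Hence $N\le C(\delta+\sqrt\omega)$, and Lemma 3 gives
$$\Psi_s'\le C_1(\delta^2+\omega).$$
Put $\alpha=\delta^2/(\delta^2+\tau_0^2v^2)$. Using $\|g(z)\|\le2v+2L\|e\|$, Lemma 3 and $\Psi'_s\ge\delta^2$, we find
$$\tau_s^2\|g(z)\|^2+\lambda\|g\|_H^2\le C_2(\tau_0^2v^2+\Psi_s')\le C_2\Psi_s'/\alpha .$$
The constants $C_1,C_2\ge1$ are universal. Set $c_1=1/(8C_1^2C_2)$ and $c=c_1/2$, so that (1) implies $2\rho\le c_1\alpha$.

If $\Psi_s'\le2C_1\delta^2$, then (A.6) gives $\Psi_{s+1}\le6C_1\delta^2$. Otherwise $\omega\ge\Psi_s'/(2C_1)$. In that case, compare $f^{(s+1)}$ with $f-tg\in\mathcal F$, where $t=\alpha/(2C_1C_2)$:
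$$\Gamma_s\ge2t\omega-t^2C_2\Psi_s'/\alpha\ge2c_1\alpha\Psi_s' .$$
By (A.6), in both cases,
$$\Psi_{s+1}\le\max\{(1-c_1\alpha)\Psi_s,\ 6C_1\delta^2\}.$$
Now $\Psi_0\le J_0+42\delta^2$, and (1) gives $\exp(-c_1\alpha/\rho)\le(3+J_0/\delta^2)^{-1}$. It follows that $\Psi_{s_*}\le C\delta^2$.

*The steps $s\ge s_*$.* Let $u$ solve $Du-\nabla f(z)u=r$ with $u_{i0}=0$. The discrete Gronwall inequality bounds both $\|u\|$ and $\|u\|_m$ by $T\exp(LT)\|r\|$. Since $\|Du\|\le\|r\|+L\|u\|$, we obtain
$$\|(u,0)\|_{\tau_0}\le\bar\tau\|r\|,\qquad\bar\tau=2\Lambda\tau_0 .$$
Testing $\nabla_zJ_{\tau_s}=0$ against $u$ gives
$$\tau_s^2\|r\|^2=\langle\epsilon-e,u\rangle_m\le(N+\delta)\bar\tau\|r\| .$$
By Lemma 3, $(N+\delta)^2\le3\Psi_s'$. With (A.6), this yields
$$\Psi_{s+1}\le\big(1+\rho\min\{2,\ 3\bar\tau^2/\tau_s^2\}\big)\Psi_s .$$
A factor with $\tau_s\le\bar\tau$ is at most $(1+\rho)^2=(\tau_{s+1}/\tau_s)^4$, and these bounds telescope. The product of all the other factors is at most $\exp\big(3\rho\sum_{j\ge0}(1+\rho)^{-j}\big)\le\exp(6)$. Therefore
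$$\Psi_s\le C\min\{(1+\rho)^{2s},\Lambda^4\}\,\delta^2\qquad(s\ge s_*).$$
Lemma 3, applied to $(z^{(s)},f^{(s)})$, completes the proof. ∎

## Appendix B. Kernels and the noise level

*Proof of Proposition 1.* Equip the pairs $(e,g)$ with the Hilbert norm $\|\cdot\|_\tau$. Let $O$ send $(e,g)$ to the observed values of $e$, with the norm $\|\cdot\|_m$. Let $1\ge\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of $O$, extended by zeros. Then $Z_\tau^2=\langle\epsilon,OO^*\epsilon\rangle_m$, so
$$\mathbb EZ_\tau^2\le\frac{\sigma^2}{nm}\sum_j\mu_j .$$

Put $G=g(x^*)$. By the reproducing property and $\mathbf A_4$, the operator $g\mapsto DG$ has squared Hilbert–Schmidt norm at most $dN_K^2v^2$. Fix an integer $1\le b\le m$. If $g$ is orthogonal to the first $ndb$ right singular vectors of this operator, then
$$\|DG\|^2\le\frac{N_K^2v^2}{nb}\|g\|_H^2 .$$

Cut $[0,T]$ at observation times into at most $b$ blocks, each of duration at most $\ell=2T/b$. Require $e$ and $G$ to vanish at the left end of every block, on every trajectory. This imposes at most $2ndb$ further linear conditions. Cauchy–Schwarz on each block gives $\|e\|_m\le\ell\|De\|$ and $\|G\|\le\ell\|DG\|$. Hence
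$$\|e\|_m\le\ell\|De-G\|+\ell^2\|DG\| .$$
The min-max principle now yields
$$\mu_{3ndb+1}\le\frac{4T^2}{\tau^2b^2}+\frac{16N_K^2v^2T^4}{\lambda nb^5}.$$
This also holds for $b>m$, because $O$ has rank at most $nd(m+1)$.

Finally, $\sum_j\mu_j\le3nd\big(1+\sum_{b\ge1}\mu_{3ndb+1}\big)$. We conclude by using $\mu_j\le1$ and the inequality $\sum_{b\ge1}\min\{1,(x/b)^p\}\le xp/(p-1)$, with $p=2$ and $p=5$. ∎

## Appendix C. Construction of the examples

### C.1. The shear flow

We prove Theorem 3. Only the first two coordinates are written. When $d>2$, the other components of the fields and curves constructed below are zero. Constants may now depend on $\tau,T,L,d$, but they do not depend on the parameters $V$ and $\eta$ unless stated.

*The trapped curve.* Put $\nu=2\pi/T$, $a=(\tau^{-2}+\nu^2)^{1/2}<L$ and $\beta=\tau^2a^2>1$. Define
$$p(t)=\frac{\beta-\cos\nu t}a,\qquad b(t)=(\beta+1)(1-\cos\nu t).$$
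Then $p\ge p_0:=(\beta-1)/a>0$. Also $0\le b\le2ap$, since $2ap-b=(\beta-1)(1+\cos\nu t)$.

For $V>0$, let $Au=(au_2,0)$ and
$$x^\circ(t)=\Big(Vt+\int_0^tb,\ 0\Big),\qquad e^\circ(t)=(\tau^2\nu\sin\nu t,\ p(t)),\qquad z^\circ=x^\circ+e^\circ .$$
Direct computation gives
$$r^\circ:=\dot z^\circ-(V,0)-Az^\circ=\Big(1-\cos\nu t,\ \frac\nu a\sin\nu t\Big),$$
$$e^\circ=\tau^2(\dot r^\circ+A^Tr^\circ),\qquad r^\circ(0)=r^\circ(T)=0.\tag{C.1}$$
Thus $z^\circ$ solves the Euler–Lagrange equations for the data $x^\circ$ and the affine field $(V,0)+Au$.

Choose $\iota>0$ with $a(1+2\iota)<L$. Choose a smooth function $\chi$ with $\chi(0)=1$ and $-1-\iota\le\chi'\le0$, which is constant on $(-\infty,-1]$ and zero on $[1-\iota',\infty)$ for some $\iota'\in(0,1)$. Let $w_0=\iota'p_0/2$, and let $\mathcal T$ be the closed $w_0$-neighborhood of $z^\circ([0,T])$.

**Lemma 4.** *For each $\eta\in(0,1)$, there are $V$ and a smooth bounded $f^*\in H$, with Lipschitz constant less than $L$, such that $|f^*(u)-(V,0)-Au|\le\eta/2$ on $\mathcal T$. The solution $x_1^*$ starting at the origin satisfies $|x_1^*-x^\circ|+|\dot x_1^*-\dot x^\circ|\le\eta$ on $[0,T]$.*

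*Proof.* Consider the field $(F,0)$, where
$$F(u)=V+au_2+b(u_1/V)\,\chi\Big(\frac{u_2}{p(u_1/V)}\Big).$$
We have $|\partial_2F|=|a+(b/p)\chi'|\le a(1+2\iota)$. Since $\chi(x)$ and $x\chi'(x)$ are bounded, $|\partial_1F|\le C/V$. For large $V$, $F$ is therefore $L'$-Lipschitz with $L'<L$.

If $|u-z^\circ(t)|\le w_0$, then $u_1/V=t+O(1/V)$ and $u_2\ge(1-\iota'/2)p(t)$. So the term containing $\chi$ vanishes on $\mathcal T$ for large $V$.

Along the solution from the origin, $u_2=0$ and $\dot u_1=V+b(u_1/V)$. Hence $u_1/V=t+O(1/V)$, and this solution is within $C/V$ of $x^\circ$ in $\mathcal C^1([0,T])$. Fix a large $V$ with $C/V\le\eta/2$.

Replace $F$ by $\max\{-\psi,\min\{F,\psi\}\}$, where $\psi(u)=L'(R'-|u|)_+$. This function is $L'$-Lipschitz and compactly supported. For large $R'$, it agrees with $F$ on $\mathcal T$ and along the solution. Now convolve it with a probability density whose Fourier transform has compact support. This does not increase the Lipschitz constant, and rescaling the density makes the uniform error arbitrarily small. Continuous dependence on the field gives the required bounds.

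The resulting field has a bounded, compactly supported Fourier transform. It belongs to $H$, because the RKHS of $K_1$ consists of the continuous $L^2$ functions $\varphi$ with $\int|\hat\varphi|^2/\hat K_1<\infty$ [15, Theorem 10.12]. ∎

*A barrier around the curve.* From now on, norms of a single trajectory are normalized as for $n=1$. The notation $o(1)$ means convergence to zero in probability as $m\to\infty$, uniformly in $z$ and $f\in\mathcal F$. Put $e_i=z_i-x_i^*$ and
$$N_i^2=\|e_i\|_m^2+\tau^2\|Dz_i-f(z_i)\|^2,\qquad I_i=N_i^2-2\langle\epsilon_i,e_i\rangle_m .$$
Up to an additive constant, $nJ_\tau=\sum_iI_i+n\lambda\|f-f_0\|_H^2$. The argument of Appendix B, restricted to $g=0$, does not use $\mathbf A_4$. It shows that, uniformly in $e$,
$$|\langle\epsilon_i,e\rangle_m|\le o(1)\,(\|e\|_m+\|De\|).\tag{C.2}$$

Call $f$ *close* if $|f-f^*|\le\eta/2$ on $\mathcal T$. Let $f$ be close, and let $z_1=z^\circ+u$ with $\max_l|u_l|\le w_0$. Entry by entry,
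$$e_1=e^\circ+u+O(\eta),\qquad Dz_1-f(z_1)=r^\circ+Du-Au+O(\eta+h).$$
Summation by parts and (C.1) give
$$\langle e^\circ,u\rangle_m+\tau^2\langle r^\circ,Du-Au\rangle=\langle e^\circ,u\rangle_m-\langle e^\circ,u\rangle+O\big(h(1+\|Du\|)\big).$$
The right side is $O(\Delta(1+\|Du\|))$, because its first two terms are Riemann sums of one bounded sequence with total variation $O(1+\|Du\|)$. Expanding the squares and using (C.2), we obtain
$$|I_1-I^\circ-\mathcal Q(u)|\le(C_3\eta+o(1))(1+\|Du\|),\tag{C.3}$$
where
$$I^\circ=\frac1T\int_0^T\big(|e^\circ|^2+\tau^2|r^\circ|^2\big),\qquad\mathcal Q(u)=\|u\|_m^2+\tau^2\|Du-Au\|^2 .$$

For $a\Delta\le1/2$, (A.2) implies $\|u\|+\|Du\|\le C\sqrt{\mathcal Q(u)}$. Also $\max_l|u_l|\le\|u\|+T\|Du\|$. So there is $c_0>0$ such that $\mathcal Q(u)\ge4c_0(1+\|Du\|)$ whenever $\max_l|u_l|=w_0$.

Fix $\eta=\min\{c_0/(2C_3),\,p_0/4,\,1/2\}$, and take $V$ and $f^*$ from Lemma 4. By (C.3), with probability tending to one,
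$$I_1(z^\circ,f^*)\le I^\circ+c_0,\qquad I_1\ge I^\circ+3c_0\ \text{ if $f$ is close and }\max_l|u_l|=w_0.\tag{C.4}$$

*The other trajectories keep the field close.* For any $i$, any $z_i$ and any $f\in\mathcal F$, (A.1) and (A.2) give, for large $m$,
$$\|e_i\|+\|De_i-g(x_i^*)\|\le CN_i+o(1).\tag{C.5}$$
Together with (C.2) and $\|g(x_i^*)\|\le2v$, this yields $I_i\ge N_i^2/2-o(1)$.

Let $v_0=\sup|f^*|$, and suppose that $|g(x_i^*(0))|\ge\eta/4$. Then $|g(x_i^*(t))|\ge\eta/8$ for $t\le\min\{T,\eta/(16Lv_0)\}$. Hence $\|g(x_i^*)\|\ge c_2>0$. Apply (A.3) with a multiple of $h$ in $[\ell_0/2,\ell_0]$, where $\ell_0=\min\{T/2,c_2/(4Lv_0)\}$. With (C.5), it gives $N_i\ge c_3>0$ for large $m$. The constants $c_2$ and $c_3$ depend on $\eta$ and $f^*$, but not on $\mathcal F$ or $n$.

Choose a finite $\eta/(8L)$-net of $\mathcal T$. From each of its points, start $n_0$ further trajectories, where $n_0c_3^2/2\ge I^\circ+3c_0$. This fixes $n$. If $f$ is not close, then $|g|\ge\eta/4$ at some point of the net, and therefore
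$$\sum_iI_i\ge I^\circ+3c_0-o(1).\tag{C.6}$$

*Conclusion.* Minimize $J_\tau$ over the pairs with $f\in\mathcal F$ and $\max_l|z_{1l}-z^\circ(lh)|\le w_0$. The minimum is attained. Indeed, sublevel sets are bounded in $z$, the set $\mathcal F$ is weakly compact, and the norm is weakly lower semicontinuous. Moreover, weak convergence in $\mathcal F$ implies locally uniform convergence, by $\mathbf A_2$.

When $\max_l|z_{1l}-z^\circ(lh)|=w_0$, (C.4) and (C.6) give $\sum_iI_i\ge I^\circ+3c_0-o(1)$. At the point $(z^\circ,x_2^*,\dots,x_n^*,f^*)$, the same sum is at most $I^\circ+c_0+o(1)$. If $n\lambda R^2\le c_0$, the regularization cannot close this gap. With probability tending to one, the constraint on $z_1$ is therefore inactive at the minimizer, which is then a local minimizer of $J_\tau$.

At every grid point, the second coordinate of $z_1-x_1^*$ is at least $p_0-w_0-\eta\ge p_0/4$. Theorem 3 follows with $c=\min\{c_0/n,\ p_0/(4\sqrt n)\}$. ∎

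When $\mathcal F=\{f^*\}$, the additional trajectories are not needed and one may take $n=1$.

### C.2. The limit cycle

We prove Proposition 2. Identify $\mathbb R^2$ with $\mathbb C$. Choose an even $\mathcal C^1$ function $\varphi$, constant outside $[-2,2]$, such that
$$\varphi(0)=0,\qquad0\le\varphi\le1,\qquad|\varphi'|\le1,\qquad\varphi(b)\ge\tfrac12\min\{|b|,1\}\ \text{ for }|b|\ge h .$$
The field $f^*(u)=(\mathrm i+\varphi(\log|u|))u$, with $f^*(0)=0$, is $\mathcal C^1$ and $3$-Lipschitz. It has the solution $x^*(t)=\exp(\mathrm it)$, for which $v=1$.

Take $H$ to be the span of $f^*$, with $f_0=f^*$ and $R=0$. The objective does not depend on $\lambda$ on $\mathcal F$. Part (a) follows from Theorem 1(a), with $\kappa\le1/2$, and from Proposition 1 on letting $\lambda\to\infty$.

For (b), the Euler trajectory $z=0$ has error one. For any other Euler trajectory, $b_l=\log|z_l|$ satisfies
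$$b_{l+1}-b_l\ge\tfrac12\log\big(1+2h\varphi(b_l)+h^2\big)\ge\frac h8\big(\min\{|b_l|,1\}+h\big).$$
Cover $[-1,0]$ and $[0,1]$ by $O(\log(1/h))$ intervals, on each of which $|b|+h$ varies by a factor of at most two. The increasing sequence $(b_l)$ has at most $8/h+1$ terms in each interval. For $T\ge C\log(1/h)$, at least two thirds of the indices $l<k$ therefore satisfy $|b_l|>1$. At these indices, $z_l$ is at distance at least $1-\exp(-1)$ from the unit circle. Hence $\|z-x^*\|^2\ge\frac23(1-\exp(-1))^2>\frac14$. ∎

## References

[1] K. Lahouel, M. Wells, V. Rielly, E. Lew, D. Lovitz, B. M. Jedynak, Learning nonparametric ordinary differential equations from noisy data, arXiv:2206.15215 (2022).

[2] J. O. Ramsay, G. Hooker, D. Campbell, J. Cao, Parameter estimation for differential equations: a generalized smoothing approach, J. R. Stat. Soc. B 69 (2007) 741–796.

[3] J. Ye et al., Systematic variational method for statistical nonlinear state and parameter estimation, Phys. Rev. E 92 (2015) 052901.

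[4] T. van Leeuwen, F. J. Herrmann, A penalty method for PDE-constrained optimization in inverse problems, Inverse Problems 32 (2016) 015007.

[5] X. Qi, H. Zhao, Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations, Ann. Statist. 38 (2010) 435–481.

[6] A. W. Hsu et al., A joint optimization approach to identifying sparse dynamics using least squares kernel collocation, arXiv:2511.18555 (2025).

[7] Y. Zhu, M. Mirzaei, Classes of ODE solutions: smoothness, covering numbers, implications for noisy function fitting, and the curse of smoothness phenomenon, arXiv:2011.11371 (2020).

[8] C. Schötz, Nonparametric estimation of ordinary differential equations: Snake and Stubble, arXiv:2407.14989 (2024).

[9] S. Wang, Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability, arXiv:2601.09007 (2026).

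[10] G. Cox, (Non)uniqueness of critical points in variational data assimilation, arXiv:1310.0707 (2013).

[11] N. Abedini, S. Dubinkina, Convergence properties of a Gauss-Newton data-assimilation method, arXiv:2304.05858 (2023).

[12] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, S. W. Linderman, Predictability enables parallelization of nonlinear state space models, arXiv:2508.16817 (2025).

[13] P.-L. Loh, M. J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, J. Mach. Learn. Res. 16 (2015) 559–616.

[14] S. Dawson, C. Grebogi, T. Sauer, J. A. Yorke, Obstructions to shadowing when a Lyapunov exponent fluctuates about zero, Phys. Rev. Lett. 73 (1994) 1927–1930.

[15] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
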